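# Hybrid Decoupling: A Replica Formula for Arbitrary Models with Noisy Gaussian Linear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid approximate message passing keeps the strong edges of a graphical model and replaces its weak edges, the entries of a dense mixing matrix, by Gaussian messages. This paper proves that the replacement gives the exact limits of Bayesian inference, whatever the strong part of the model may be. We assume that the matrix is Gaussian, that it multiplies a bounded number of vectors of bounded average energy, and that each product carries Gaussian noise. The prior, the output channel and the processing between products are arbitrary. The mutual information between the matrix and the data is the largest value of a potential over the fixed points of a matrix recursion. The same fixed point gives the minimum mean-squared error of any target of bounded average energy, on average over the strength of a Gaussian side observation. The errors are polynomially small, uniformly over all models. In general the formulas apply after conditioning on a label of sublinear entropy. No label is needed for self-averaging models, which include bounded-degree models such as overlapping group sparsity.

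## I. Introduction

Many inference problems combine a dense linear transform with a structured model of everything else. Rangan, Fletcher, Goyal, Byrne and Schniter [1] organized such problems by dividing the edges of a factor graph into *strong* and *weak* ones. Their hybrid generalized approximate message passing (HyGAMP) algorithm summarizes the weak edges by Gaussian messages and leaves the strong edges intact. The method is modular: the same summary is proposed for every strong model. Its derivation is heuristic, and [1] asks for rigorous analyses of specific instances.

When there are no strong dependencies, the Gaussian summary is known to describe optimal inference. This is the replica formula, or decoupling principle, of Tanaka [2] and Guo and Verdú [3]. It has been proved for linear models [4], [5] and generalized linear models [6], and extended to vector-valued variables [7] and to layered networks [8], [9]. These proofs start from independent signal components and componentwise channels. General priors have been treated in the spiked Wigner model, under a concentration hypothesis [10]. Formulas for tree networks [11] and for a dense model joined to a sparse graph [12] have been proposed as conjectures. State evolution is available for non-separable Lipschitz denoisers [13], [14], but it describes an algorithm and does not identify the Bayes error.

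Here we prove the decoupling principle with no structural assumption on the strong model. The data may depend jointly on the input and the output of the matrix through any kernel. The matrix may be applied several times, to vectors that depend on earlier products. The answer always has the same form: remove the matrix, attach one memoryless Gaussian channel to the strong model, and select the fixed point of largest potential. For rectangular mixing with bounded-degree strong edges, the fixed-point equations are the averaged HyGAMP variance updates.

The proof uses the Hamilton–Jacobi approach of Mourrat [15], with an interpolation that extends those of [6], [9]. Two obstacles arise. First, earlier arguments identify the solution through convexity [9], [16], which can fail once inputs and outputs are coupled. We use monotonicity instead. The fixed point of largest potential cannot sit at a phase transition, since otherwise a better fixed point would lie above it. Second, the free energy of an arbitrary model need not concentrate. We enforce concentration by revealing its rounded values, which costs a negligible amount of information.

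Several ingredients have precedents. Maximization over fixed points appears in [6], [17], and monotonicity of a potential along a recursion is familiar from spatial coupling [18]. The passage from free-energy concentration to overlap concentration follows the plan of [15], [19]. Rounding an information density is a standard information-spectrum device [20].

The results are information-theoretic and assume that the estimator knows the model. We do not analyze the iterates of HyGAMP. We also require noise in every product, which [6] does not need for componentwise channels.

## II. Models with Gaussian Linear Mixing

Let $A=(G+G^{\mathsf T})/\sqrt{2n}$, where $G$ is $n\times n$ with independent standard Gaussian entries. Let $w_1,\dots,w_d$ be standard Gaussian vectors in $\mathbb R^n$, and let $\xi$ collect all other randomness. These objects are independent. A *model* consists of measurable maps
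$$
x_k=\varphi_k(\xi,z_1,\dots,z_{k-1}),\qquad z_k=Ax_k+w_k,\qquad (y,v)=\varphi(\xi,z_1,\dots,z_d). \tag{1}
$$
The data $y$ lie in any standard Borel space, and the target $v$ is a vector of any finite dimension. Write $X=[x_1,\dots,x_d]$ and $Z=[z_1,\dots,z_d]$. Our only assumption on the maps is that, almost surely,
$$
|X|^2\le\kappa n,\qquad |v|^2\le\kappa n. \tag{2}
$$
Any other positive noise variance can be obtained by rescaling $X$.

We study two quantities.

- **Information.** Compute $I(A;y)/n$. Since $I(A;y)=\mathbb E\log[p(y|A)/p(y)]$, this is the contribution of the weak edges to the log partition function.
- **Estimation error.** Let $\tilde v=\lambda v+\sqrt\lambda\,w'$ be a side observation, with $w'$ standard Gaussian and $\lambda\in[0,1]$. Compute
$$
\mathsf{mmse}(\lambda)=\tfrac1n\,\mathbb E\,\big|v-\mathbb E[v\mid A,y,\tilde v]\big|^2 .
$$

### A. The Strong Model and Notation

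We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The rows of $X$ and $Z$ are $X_i$ and $Z_i$. Unless stated otherwise, constants $C$ depend only on $d$ and $\kappa$.

For fixed $X$, the covariance of $AX$ is the operator
$$
\mathcal C(u)=(uX^{\mathsf T}X+Xu^{\mathsf T}X)/n,\qquad u\in\mathbb R^{n\times d}.
$$
Given $(\xi,Z)$, the density of $A$ with respect to its prior is proportional to $\exp(-|Z-AX|^2/2)$, even when the products are adaptive. This conditional law is Gaussian, with mean
$$
(UX^{\mathsf T}+XU^{\mathsf T})/n,\qquad U=(I+\mathcal C)^{-1}Z. \tag{3}
$$
Applying this fact after each product gives an explicit Gaussian law for the next $z_k$. Hence $\theta=(X,U,y,v)$ can be generated without the matrix. We call its law $\pi$ the *strong model*.

Since $|U|\le|Z|$, standard Gaussian norm bounds give $\mathbb E|U|^4\le Cn^2$. They also give a constant $C_0$ such that $|U|\le C_0\sqrt n$ outside an event of exponentially small probability.

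## III. Motivating Examples

*Rectangular mixing.* Divide the indices into inputs and outputs. Let $X$ vanish on the outputs, and let $(y,v)$ ignore the input rows of $Z$. Only an off-diagonal block of $A$ then matters, and its entries are independent. The rows $X_j\in\mathbb R^d$ are the vector-valued variable nodes of [1].

*Dependent inputs and outputs.* The prior may be group-sparse, Markov or uniform on a codebook. The channel may have memory, or may output a random graph built from $Z$. A factor may depend both on $Z_i$ and directly on some rows of $X$, which is the mixed factor of [1]. An arbitrary deterministic matrix $B$ can be added to $A$ by letting $y$ depend on $Z+BX$.

*Networks.* Disjoint blocks of $A$ supply independent matrices and their transposes. Thus (1) includes noisy networks of bounded depth with skip connections, tied weights and non-separable layers.

## IV. Review of the HyGAMP Variance Updates

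Consider rectangular mixing. Sum-product HyGAMP treats each $X_j$ as if it were observed in Gaussian noise of covariance $Q^r$. It treats each $Z_i$ as Gaussian with a known center and covariance $Q^p$. With squared matrix entries replaced by $1/n$, and the noise in (1) included, its updates read
$$
\begin{aligned}
Q^p&=I+\frac1n\sum_{j}\operatorname{Cov}(X_j),\\
(Q^r)^{-1}&=\frac1n\sum_i\Big[(Q^p)^{-1}-(Q^p)^{-1}\operatorname{Cov}(Z_i)(Q^p)^{-1}\Big].
\end{aligned}\tag{4}
$$
The sums run over inputs and outputs, respectively. HyGAMP approximates these posterior covariances by belief propagation on the strong edges. Below they are computed exactly in the strong model.

## V. Hybrid Decoupling

Let $\pi$ be any law of $\theta$ satisfying (2) and $\mathbb E|U|^4<\infty$. Put
$$
\rho=\mathbb E\,X^{\mathsf T}X/n,\qquad \Sigma=I+\rho,\qquad D=\operatorname{diag}(0,\Sigma^{-1}).
$$
The weak edges will be summarized by one $2d\times2d$ matrix
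$$
h=\begin{bmatrix}r&c\\ c^{\mathsf T}&q\end{bmatrix}\succeq0,\qquad q\prec\Sigma .
$$

In the *decoupled model*, the estimator sees $y$, $\tilde v$ and, in place of $A$,
$$
[R,P]=[X,U]\,h+\text{noise}, \tag{5}
$$
where the noise has independent $\mathcal N(0,h-hDh)$ rows. Define the residual
$$
S=(U\Sigma+Xc-P)(\Sigma-q)^{-1}.
$$
Let $\hat X,\hat S,\hat v$ be the conditional means of $X,S,v$ given $(y,R,P,\tilde v)$, and set
$$
T(h,\lambda)=\tfrac1n\,\mathbb E\,[\hat S,\hat X]^{\mathsf T}[\hat S,\hat X],\qquad
m(h,\lambda)=\tfrac1n\,\mathbb E|v-\hat v|^2 . \tag{6}
$$
The variables $R$, $P$ and $\hat S$ play the roles of $\hat r$, $\hat p$ and $\hat s$ in [1].

Let $\bar L(h,\lambda)$ be the likelihood ratio of $(R,P,\tilde v)$, given $y$, against pure noise. Pure noise means independent $\mathcal N(0,h)$ rows for $[R,P]$ and $\mathcal N(0,\lambda I)$ for $\tilde v$. The *potential* is
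$$
\Phi(h,\lambda)=\psi(h,\lambda)-\tfrac12\operatorname{tr}(rq+c^2),\qquad
\psi(h,\lambda)=\tfrac1n\,\mathbb E\log\bar L(h,\lambda). \tag{7}
$$
Define
$$
\Phi^*(\lambda)=\max\{\Phi(h,\lambda):\ T(h,\lambda)=h\}.
$$
A fixed point attaining the maximum is called *dominant*. We will see that one always exists.

A *label* is a function $\ell(\theta)$ with finitely many values. A subscript $\ell$ means that the quantity is computed from $\pi$ conditioned on the label.

**Theorem 1.** *For every $d$ and $\kappa$ there are $C,\nu>0$ with the following property. For every $n$ and every model (1)–(2), there is a label $\ell$ with at most $e^{C\sqrt n}$ values such that*
$$
\Big|\tfrac1nI(A;y)-\mathbb E\,\Phi^*_\ell(0)\Big|\le Cn^{-\nu}. \tag{8}
$$
*Moreover, for any choice of dominant fixed points $h_\ell(\lambda)$,*
$$
\int_0^1\Big|\mathsf{mmse}(\lambda)-\mathbb E\,m_\ell\big(h_\ell(\lambda),\lambda\big)\Big|\,d\lambda\le Cn^{-\nu}. \tag{9}
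$$

The label is determined by the decoupled model. It records whether $|U|\le C_0\sqrt n$, a rounding of $X^{\mathsf T}X/n$, and finitely many rounded values of $\mathbb E[\log\bar L\mid\theta]/n$. Its purpose is to separate the components of a mixture. It is not given to the estimator in $\mathsf{mmse}(\lambda)$. Restricting (9) to $\lambda\le n^{-\nu/2}$ shows that a vanishing amount of side information suffices.

Call a sequence of models *self-averaging* if $X^{\mathsf T}X/n$ converges in probability to a constant $\rho_\infty$, and
$$
\tfrac1n\log\bar L(h,\lambda)-\psi(h,\lambda)\to0\quad\text{in probability}
$$
for each $\lambda\in[0,1]$ and each $h\succeq0$ with $q\prec I+\rho_\infty$. This condition involves only the strong model.

**Theorem 2.** *For a self-averaging sequence of models (1)–(2) with fixed $d$ and $\kappa$, and any dominant fixed points $h(\lambda)$,*
$$
\tfrac1nI(A;y)-\Phi^*(0)\to0,\qquad
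\int_0^1\big|\mathsf{mmse}(\lambda)-m(h(\lambda),\lambda)\big|\,d\lambda\to0 .
$$

The proofs are in the appendices. They also show that $T$ preserves the semidefinite order. The recursion $h\mapsto T(h,\lambda)$ started at zero therefore increases to the least fixed point. When that point is dominant, in particular when the fixed point is unique, the recursion gives the Bayes error in the sense of Theorem 2.

## VI. Application to Bounded-Degree Graphical Models

Suppose that $X$ is a function of $\xi$ alone. Let $\pi^\circ$ be the simplified strong model in which the rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\xi$, and $U=Z\Sigma^{-1}$.

**Corollary 1.** *Suppose that $X$ is a function of $\xi$, that $\rho$ converges, and that the rows of $X$ and the entries of $v\in\mathbb R^n$ are uniformly bounded. Assume one of the following.*

1. *The $X_i$ are i.i.d. with a fixed law, and the pairs $(y_i,v_i)$ are drawn independently from a fixed kernel given $(X_i,Z_i)$.*
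2. *The components of $\xi$ are independent. Each $X_i$, $y_i$ and $v_i$, $i\le n$, depends on boundedly many components of $\xi$ and rows of $Z$, and each of these enters boundedly many such functions. Each $y_i$ either takes boundedly many values, or is a variable with bounded fourth moment plus its own standard Gaussian noise.*

*Then the conclusions of Theorem 2 hold with $\Phi^*$, $h(\lambda)$ and $m$ computed from $\pi^\circ$.*

No tree structure or correlation decay is required. The second case includes the overlapping group-sparsity model of [1] when group sizes, overlaps and amplitudes are bounded. It also includes multinomial logistic regression with noisy scores and such a prior on the rows of the weight matrix.

For rectangular mixing, $\hat X$ vanishes on the output rows. Under $\pi^\circ$, the residual on the input rows is centered and independent of all observations, so $\hat S$ vanishes there. Every fixed point therefore has $c=0$. Then $Z_i-P_i\sim\mathcal N(0,\Sigma-q)$ and $R_j\sim\mathcal N(X_jr,r)$. With $Q^p=\Sigma-q$ and $(Q^r)^{-1}=r$, the equation $T(h,\lambda)=h$ is exactly the expectation of (4).

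## VII. Application to a Symmetric Network with Self-Coupling

The block $c$ matters when inputs and outputs share an index set. Let $d=1$, let $x$ have bounded i.i.d. entries, and take
$$
y=Ax+\beta x+w,\qquad v=x .
$$
Each factor has one strong edge, of weight $\beta$. Put $\lambda=0$, $\Delta=\Sigma-q$ and $b=\beta-c$. Under $\pi^\circ$, the observations $R$ and $y-P$ together form a scalar Gaussian channel for $x_i$, with signal-to-noise ratio $s=r+b^2/\Delta$. If $e$ is the minimum mean-squared error of this channel, the fixed-point equations are
$$
\Delta=1+e,\qquad c=be/\Delta,\qquad r=1/\Delta-b^2e/\Delta^2 .
$$
Solving them gives
$$
b=\beta\,\frac{1+e}{1+2e},\qquad s=\frac1{1+e}+\frac{\beta^2}{(1+2e)^2}.
$$
The weak edges thus change the effective weight of the strong edge, an effect absent from (4). As a check, $s$ is the R-transform of the limiting spectrum of $(A+\beta I)^2$ at $-e$, in agreement with the replica prediction of [21].

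## VIII. Conclusions

For a bounded number of noisy products with a Gaussian matrix, the weak edges affect the information and the Bayes error only through the channel (5). This holds for every strong model of bounded average energy, in the sense of Theorem 1. Noiseless products and non-Gaussian matrices are not covered. It also remains open, in this generality, when an efficient algorithm attains the error of the least fixed point.

## Appendix A: Fixed Points of Monotone Potentials

For a $2d\times2d$ matrix $h$, let $h^\sharp=JhJ$, where $J$ exchanges the two blocks of $d$ coordinates. This operation preserves order and trace, and the quadratic term in (7) equals $\langle h,h^\sharp\rangle/4$.

Fix $\rho\succeq0$, $t\in[0,1]$, $\tau\in(0,1]$ and a constant $K$. Let
$$
\mathcal D_t=\{h:\ 0\preceq h\preceq KI,\ \ q\preceq(1-t)\rho+I/4\},
$$
and define $\mathcal D_t^+$ in the same way with $K+1$ and $I/2$. For $g\in C^1(\mathcal D_t^+)$, put
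$$
T_g=2\tau(\nabla g)^\sharp,\qquad \Phi_g(h)=g(h)-\frac{\langle h,h^\sharp\rangle}{4\tau},
$$
so that
$$
2\tau\,\nabla\Phi_g(h)=(T_g(h)-h)^\sharp. \tag{10}
$$
Call $g$ *admissible* if $T_g$ preserves order, $T_g\succeq0$, and $T_g(h)+I/8\in\mathcal D_t$ for all $h\in\mathcal D_t^+$. Let $\operatorname{val}(g)$ be the maximum of $\Phi_g$ over the fixed points of $T_g$.

**Lemma 1.** *Let $g$ be admissible. The following hold with constants depending on $d$ and $K$.*

*(a) Fixed points exist. If $h\in\mathcal D_t$ and either $T_g(h)\succeq h$ or $T_g(h)\preceq h$, then $\Phi_g(h)\le\operatorname{val}(g)$.*

*(b) If $\tau=1$, $g'$ is admissible and $|g-g'|\le\zeta\le1$ on $\mathcal D_t^+$, then $|\operatorname{val}(g)-\operatorname{val}(g')|\le C\sqrt\zeta$.*

*(c) Suppose $T_g(h)=T_0(h)+\gamma(\operatorname{tr}h)I$, where $T_0$ preserves order and $0<\gamma\le1$. If $h$ is a dominant fixed point and $0<\delta\le1/8$, then*
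$$
\operatorname{tr}\big[T_0(h+\delta I)-T_0(h)\big]\le C\delta/\gamma .
$$

*Proof.* (a) Suppose $T_g(h)\succeq h$. The iterates $h_{j+1}=T_g(h_j)$, with $h_0=h$, increase to a fixed point. For $k$ on the segment from $h_j$ to $h_{j+1}$ we have $T_g(k)\succeq h_{j+1}\succeq k$. By (10), $\Phi_g$ does not decrease along this segment. If $T_g(h)\preceq h$, both the direction and the gradient change sign, and the conclusion is the same. Starting from $h=0$ gives existence. This argument uses only that $T_g$ is a continuous order-preserving map of $\mathcal D_t$ into itself.

(b) We may assume $\varepsilon=\sqrt\zeta\le1/32$. Let $B$ be an orthogonal projection of rank one. Monotonicity of the gradients gives, for $h\in\mathcal D_t$,
$$
\langle\nabla g(h),B\rangle\le\frac{g(h+\varepsilon B)-g(h)}{\varepsilon}\le\langle\nabla g'(h+\varepsilon I),B\rangle+2\varepsilon .
$$
Set $\hat g(h)=g'(h+\varepsilon I)+2\varepsilon\operatorname{tr}h$. Then $T_{\hat g}$ maps $\mathcal D_t$ into itself and dominates both $T_g$ and $T_{g'}$. A fixed point for either of $g,\hat g$ therefore satisfies the hypothesis of (a) for the other. Hence
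$$
|\operatorname{val}(g)-\operatorname{val}(\hat g)|\le\sup_{\mathcal D_t}|g-\hat g|\le C\varepsilon .
$$
The same holds with $g'$ in place of $g$.

(c) Let $N=T_0(h+\delta I)-T_0(h)\succeq0$ and $\beta=\operatorname{tr}N$. We may assume $\gamma\beta\ge\delta$. Put $k_s=h+\delta I+sN$ for $0\le s\le1$. These points lie in $\mathcal D_t$, because $k_1\preceq T_g(h+\delta I)+\delta I$. Since $h$ is a fixed point,
$$
T_g(k_s)-k_s\succeq(1-s)N+(s\gamma\beta-\delta)I .
$$
In particular $T_g(k_1)\succeq k_1$, so $\Phi_g(k_1)\le\Phi_g(h)$ by (a) and dominance. Integrate (10) from $h$ to $k_0$, using $T_g(h+sI)\succeq h$, and then from $k_0$ to $k_1$. This gives
$$
0\ge2\tau\big[\Phi_g(k_1)-\Phi_g(h)\big]\ge-d\delta^2+\tfrac12\gamma\beta^2-\delta\beta ,
$$
and so $\beta\le C\delta/\gamma$. ∎

## Appendix B: Proof of Theorem 1

For any law of $\theta$, draw $A$ from the conditional Gaussian law of Section II-A. Let $n\mathcal I(\lambda)$ be the expected divergence of the law of $(A,\tilde v)$ given $y$ from the product of the prior of $A$ and $\mathcal N(0,\lambda I)$. For the original model, the chain rule and the I-MMSE identity give
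$$
\mathcal I(0)=\tfrac1nI(A;y),\qquad 2\,\mathcal I'(\lambda)=\tfrac1n\mathbb E|v|^2-\mathsf{mmse}(\lambda). \tag{11}
$$
In particular, $\mathcal I$ is convex. We compare it with $\mathbb E\Phi^*_\ell$ uniformly in $\lambda$. We may assume that $n$ is large.

### A. Preliminary Lemma

**Lemma 2.** *Consider two channels whose outputs, given $\theta$, are $\mathcal N(\mu_\theta,I-\Gamma_\theta)$ and $\mathcal N(\mu_\theta,I-\Gamma'_\theta)$. Suppose that $0\preceq\Gamma_\theta,\Gamma_\theta'\preceq(1-1/C)I$ and*
$$
\mathbb E\big(|\mu_\theta|^2+|\Gamma_\theta|^2+|\Gamma'_\theta|^2\big)\le Cn .
$$
*Then the expected divergences from $\mathcal N(0,I)$ of the two output laws given $y$ differ by at most $C'(n\,\mathbb E|\Gamma_\theta-\Gamma'_\theta|^2)^{1/2}$.*

*Proof.* Let $\phi$ be the standard Gaussian density. The HWI inequality of Otto and Villani [22, Ch. 20] implies that, for smooth densities with finite second moments,
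$$
D_{\rm KL}(p\|\phi)-D_{\rm KL}(p'\|\phi)\le W_2(p,p')\Big(\int|\nabla\log(p/\phi)|^2\,p\Big)^{1/2}.
$$
Couple the outputs through the same $\theta$ and the same standard Gaussian vector. The matrix square root is Lipschitz in Frobenius norm on matrices bounded below, so $\mathbb EW_2^2\le C'\mathbb E|\Gamma_\theta-\Gamma_\theta'|^2$. By convexity of the Fisher information, the integral has mean at most
$$
\mathbb E\big[|\mu_\theta|^2+\operatorname{tr}\Gamma_\theta^2(I-\Gamma_\theta)^{-1}\big]\le C'n .
$$
Apply Cauchy–Schwarz, and then exchange the two channels. ∎

### B. An Interpolating Model

Let $\zeta\le1/12$. In this subsection $\rho$ is a fixed semidefinite matrix and the law of $\theta$ is *regular*, meaning that almost surely
$$
|U|\le C_0\sqrt n,\qquad \|X^{\mathsf T}X/n-\rho\|\le\zeta .
$$
We use parameters $a=(t,h,\lambda)$ with $t,\lambda\in[0,1]$, $h\succeq0$ and $q\preceq(1-t)\rho+2I/3$. They are ordered componentwise. Let $\Pi$ project onto the column space of $X$, and define operators on $\mathbb R^{n\times d}$ by
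$$
\tilde\Sigma(u)=u(I+\rho)+\kappa\Pi u,\qquad \Delta(u)=\tilde\Sigma(u)-t\,\mathcal C(u)-uq .
$$
Since $\langle u,Xu^{\mathsf T}X\rangle/n\le\kappa|\Pi u|^2$, we have $\Delta\succeq I/4$.

Under the reference law, let $A_t$ be distributed as $\sqrt t\,A$ with $A$ drawn from its prior, and let $(R,P,\tilde v)$ be independent pure noise. Given $\theta$, the observation $(A_t,R,P,\tilde v)$ is defined to have likelihood ratio
$$
L_\theta=e^{\langle R,X\rangle-\langle Xr,X\rangle/2+\langle\tilde v,v\rangle-\lambda|v|^2/2}\;
\frac{\phi_\Delta(\tilde\Sigma U+Xc-A_tX-P)}{\phi_{\tilde\Sigma}(\tilde\Sigma U)}, \tag{12}
$$
where $\phi_\Delta$ is the centered Gaussian density with covariance $\Delta$. Let $\bar L(a)$ be the average of $L_\theta$ over the law of $\theta$ given $y$, and put
$$
F(a)=\tfrac1n\,\mathbb E\log\bar L(a).
$$

The gradient of $\log L_\theta$ in $[R,P]$ is
$$
\Theta=[X,S],\qquad S=\Delta^{-1}(\tilde\Sigma U+Xc-A_tX-P).
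$$
Given $\theta$, the matrix $S$ is Gaussian with mean $U$ and covariance $\Delta^{-1}-\tilde\Sigma^{-1}$. Thus $|\Theta|/\sqrt n$ has bounded moments of every order, uniformly in $a$.

Let $M$ and $\hat v$ be the posterior means of $\Theta$ and $v$ given $y$ and the observation. Let $\Theta'$ be a conditionally independent posterior sample, and set
$$
\mathcal Q=\Theta^{\mathsf T}\Theta'/n,\qquad Q(a)=\mathbb E\mathcal Q=\mathbb E\,M^{\mathsf T}M/n .
$$
Fix $K=K(d,\kappa)$ so that $Q\preceq(K-2)I$. From now on we take $h\preceq(K+2)I$.

**Lemma 3.**

*(a) $F$ is continuously differentiable, with bounded derivatives*
$$
\nabla_hF=\tfrac12Q,\qquad \partial_\lambda F=\tfrac1{2n}\mathbb E|\hat v|^2,\qquad \partial_tF=\tfrac14\,\mathbb E\langle\mathcal Q,\mathcal Q^\sharp\rangle .
$$
*Both $Q$ and $\partial_\lambda F$ are nondecreasing in $a$.*

*(b) If $a\preceq a'$, the observations can be coupled so that*
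$$
\mathbb E|\log\bar L(a')-\log\bar L(a)|\le Cn|a'-a|+2 .
$$

*(c) $\mathbb E\operatorname{Var}(\log\bar L\mid\theta)\le Cn$.*

*(d) $|F(0,h,\lambda)-\psi(h,\lambda)|+|F(1,0,\lambda)-\mathcal I(\lambda)|\le C(\zeta+n^{-1/2})$.*

*Proof.* (a) Along an increasing segment of parameters, realize the reference observation as a Brownian motion. Then $L_\theta$ is a martingale of mean one. Indeed, the exponential factor shifts an increment of $P$ by $X$ times the increment of $c$. Convolving with the increment of $A_tX+P$ then restores the earlier value of $\Delta$.

Differentiating the martingale identity in the starting point shows that $\Theta L_\theta$ is also a martingale. Under the true law, therefore, $\Theta$ is a martingale given $\theta$, and $M$ and $\hat v$ are martingales in the observation filtration. This proves the monotonicity claims.

When only $h$ moves, the Girsanov and innovation theorems [23] give
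$$
d\log\bar L=\tfrac12\langle M^{\mathsf T}M,dh\rangle+\langle M,d\tilde W\rangle, \tag{13}
$$
where the rows of $\tilde W$ are independent Brownian motions with covariance $dh$. This gives $\nabla_hF$, and $\partial_\lambda F$ is obtained in the same way. When $t$ moves, $dL_\theta/L_\theta=\langle S,dA_t\,X\rangle$. Under the prior of $A$, with the other matrices held fixed,
$$
\operatorname{Cov}\big(\langle S,AX\rangle,\langle S',AX'\rangle\big)
=\frac{\langle S^{\mathsf T}S',X^{\mathsf T}X'\rangle+\langle S^{\mathsf T}X',X^{\mathsf T}S'\rangle}{n}
=\frac n2\langle\mathcal Q,\mathcal Q^\sharp\rangle .
$$
Half the posterior mean of this quantity is the drift of $\log\bar L$, which gives $\partial_tF$.

For continuity, standardize the reference Gaussians. The law of the observation given $\theta$ is then continuous in $a$ in total variation, and $\Theta$ is affine in the observation with continuous coefficients. Together with the moment bounds, this makes all three derivatives continuous.

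(b) Use the same coupling. The difference $\Xi=\log\bar L(a')-\log\bar L(a)$ satisfies $\mathbb Ee^{-\Xi}=1$, so $\mathbb E|\Xi|\le\mathbb E\Xi+2$. Now apply (a).

(c) Since $\log L_\theta$ is a concave quadratic, the standardized observation given $\theta$ is Gaussian with covariance at most $I$. The gradient of $\log\bar L$ is the posterior mean of the gradient of $\log L_\theta$. The Gaussian Poincaré inequality and Jensen's inequality give the bound
$$
\mathbb E\big[t\langle S,\mathcal CS\rangle+\langle\Theta h,\Theta\rangle+\lambda|v|^2\big]\le Cn .
$$

(d) At $t=0$, (12) is the channel (5) with $\Sigma^{-1}$ replaced by $\tilde\Sigma^{-1}$ in the covariance. At $(t,h)=(1,0)$, it gives $A_1$ the mean (3) and the standardized covariance $I-\mathcal B^*\tilde\Sigma^{-1}\mathcal B$, where $\mathcal B(A)=AX$. The true conditional covariance is $I-\mathcal B^*(I+\mathcal C)^{-1}\mathcal B$.

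In both comparisons the means agree. The operators being inverted differ by a term of norm at most $\zeta$ on $nd$ dimensions, plus a bounded term of rank at most $d^2$. Lemma 2 applies with $|\Gamma_\theta-\Gamma'_\theta|\le C(\zeta\sqrt n+1)$. ∎

The proof of (a) also applies to the decoupled model of any $\pi$ allowed in Section V, on taking $t=0$ and replacing $\tilde\Sigma$ by $\Sigma$. Thus $T=2(\nabla_h\psi)^\sharp$, and both $T$ and $\partial_\lambda\psi$ are nondecreasing in $(h,\lambda)$. The $q$-block of $T$ is at most $\mathbb EX^{\mathsf T}X/n$. Hence $\psi(\cdot,\lambda)$ is admissible for $t=0$, $\tau=1$ and $K$ large enough in terms of $\mathbb E|U|^2/n$, and $\Phi^*(\lambda)=\operatorname{val}(\psi(\cdot,\lambda))$.

### C. Concentration of the Overlap

For a regular law, define the fluctuation
$$
\omega=\sup\Big\{\mathbb E\big|\tfrac1n\log\bar L(a)-F(a)\big|:\ t,\lambda\in[0,1],\ h\in\mathcal D_t^+\Big\}.
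$$

**Lemma 4.** *Let $h\in\mathcal D_t$, $0<\delta\le1/8$ and $\beta=\operatorname{tr}[Q(t,h+\delta I,\lambda)-Q(t,h,\lambda)]$. Then, at $(t,h,\lambda)$,*
$$
\mathbb E|\mathcal Q-Q|\le C\big(\sqrt\beta+\omega/\delta+(n\delta)^{-1/2}\big).
$$

*Proof.* Move along $h+sB$ for $0\le s\le\delta$, where $0\preceq B\preceq I$. Since $M_s$ is a martingale and $Q$ is monotone, $\mathbb E|M_s-M_0|^2\le n\beta$. Integrate (13) and divide by $n\delta/2$. The stochastic integral has variance at most $Cn\delta$, so
$$
\mathbb E\Big|\tfrac1n\langle B,M_0^{\mathsf T}M_0\rangle-\tfrac2\delta\big[F(t,h+\delta B,\lambda)-F(t,h,\lambda)\big]\Big|
\le C\big(\sqrt\beta+\omega/\delta+(n\delta)^{-1/2}\big).
$$
Such matrices $B$ span the symmetric matrices. Hence $\mathbb E|M_0^{\mathsf T}M_0/n-Q|$ satisfies the claimed bound.

It remains to compare $\mathcal Q$ with $M_0^{\mathsf T}M_0/n$. Take $B=I$. Let $e$ be a unit top eigenvector of the posterior covariance of $\Theta_0$, viewed as a vector in $\mathbb R^{2nd}$. Given $\theta$,
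$$
d[R,P]=\Theta_s\,ds+dW,\qquad d\Theta_s=[\,0,\,-\Delta^{-1}dW^P\,],
$$
where $W$ is a standard Brownian motion and $W^P$ is its second block. The inner product of $e$ with the observed increment of $[R,P]$, divided by $\delta$, therefore estimates $\langle e,\Theta_\delta\rangle$ with mean-squared error at most $C/\delta$. The posterior mean does at least as well. Writing
$$
\Theta_0-M_0=(\Theta_0-\Theta_\delta)+(\Theta_\delta-M_\delta)+(M_\delta-M_0),
$$
we find that the posterior covariance has expected operator norm at most $C/\delta+3n\beta$. Finally,
$$
n\mathcal Q-M_0^{\mathsf T}M_0=(\Theta_0-M_0)^{\mathsf T}\Theta_0'+M_0^{\mathsf T}(\Theta_0'-M_0).
$$
By conditional independence and Cauchy–Schwarz, the right side has expected norm at most $Cn\big(\sqrt\beta+(n\delta)^{-1/2}\big)$. ∎

### D. Following the Dominant Fixed Point

**Lemma 5.** *Let $\eta$ be sufficiently small. Suppose that a regular law has $\zeta\le\eta$ and $\omega\le\eta^6$, and that $n\ge\eta^{-7}$. Then $|\mathcal I(\lambda)-\Phi^*(\lambda)|\le C\sqrt\eta$ for all $\lambda\in[0,1]$.*

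*Proof.* Fix $\lambda$ and omit it. For $t\ge0$, $\tau\ge\eta$ and $t+\tau\le1$, apply Appendix A to
$$
g(h)=F(t,h)+\tfrac\eta4(\operatorname{tr}h)^2,\qquad T_g(h)=\tau Q(t,h)^\sharp+\tau\eta(\operatorname{tr}h)I .
$$
The $q$-block of $Q^\sharp$ is at most $\rho+\zeta I$, so $g$ is admissible for small $\eta$. Write $\Phi_{t,\tau}$ for its potential and $V(t,\tau)$ for its value.

Let $h$ be dominant at $(t,\tau)$. Its $q$-block is at most $\tau\rho+I/8$, so $h\in\mathcal D_{t'}$ for every $t'\le1-\tau$. The map $T_g$ is nondecreasing in $t$ and in $\tau$. Lemma 1(a) therefore gives
$$
V(t',\tau)\ge\Phi_{t',\tau}(h),\qquad V(t,\tau')\ge\Phi_{t,\tau'}(h)
$$
for all allowed $t'$ and $\tau'$, with equality at $(t,\tau)$. It follows that $V$ is Lipschitz. At each interior point of differentiability,
$$
\partial_tV=\tfrac14\mathbb E\langle\mathcal Q,\mathcal Q^\sharp\rangle,\qquad
\partial_\tau V=\frac{\langle h,h^\sharp\rangle}{4\tau^2}=\tfrac14\langle Q,Q^\sharp\rangle+O(\eta), \tag{14}
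$$
where $\mathcal Q$ and $Q$ are evaluated at $(t,h)$.

Take $\delta=\eta^5$. Lemma 1(c), with $\gamma=\tau\eta$, shows that the quantity $\beta$ of Lemma 4 is at most $C\delta/(\tau^2\eta)\le C\eta^2$. Hence $\mathbb E|\mathcal Q-Q|\le C\eta$. Third moments are bounded, so $\mathbb E|\mathcal Q-Q|^2\le C\sqrt\eta$. By (14),
$$
|\partial_tV-\partial_\tau V|\le C\sqrt\eta\quad\text{almost everywhere.}
$$
Integrate along almost every line on which $t+\tau$ is constant, and let the constant increase to one. This gives
$$
|V(0,1)-V(1-\eta,\eta)|\le C\sqrt\eta .
$$

At $\tau=\eta$ every fixed point is $O(\eta)$, so $V(1-\eta,\eta)=F(1,0)+O(\eta)$. By Lemma 3(d), this is $\mathcal I+O(\eta)$. By Lemmas 3(d) and 1(b), $V(0,1)=\Phi^*+O(\sqrt\eta)$. ∎

### E. Construction of the Label

Set $\eta=n^{-4\nu}$ and $\zeta=\eta^7$, with $\nu>0$ small.

First give the event $|U|>C_0\sqrt n$ its own label. For any law, both $\mathcal I$ and $\Phi^*$ lie between $0$ and $C(1+\mathbb E|U|^2/n)$. To see this for $\Phi^*$, use $\Phi^*\ge\Phi(0,\lambda)\ge0$ and $\Phi\le\psi$. At a fixed point, $q\preceq\kappa I$ and $\|r\|\le C(1+\mathbb E|U|^2/n)$. The upper bounds then follow by bounding the divergence of a mixture by the mean divergence of its Gaussian components. The exceptional event therefore contributes an exponentially small amount to all averages below.

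Divide the remaining values of $\theta$ into at most $\zeta^{-C}$ cells, on each of which $X^{\mathsf T}X/n$ varies by at most $\zeta$. Each cell is regular, with $\rho$ its mean Gram matrix. We work within one cell.

Choose a grid of at most $\zeta^{-C}$ parameters such that every $(t,h,\lambda)$ with $h\in\mathcal D_t^+$ lies below a grid point within distance $C\zeta$. Parameters with $t=0$ are to be covered by grid points with $t=0$. Put
$$
f_\theta(a)=\tfrac1n\,\mathbb E[\log\bar L(a)\mid\theta],
$$
and let $f^0_\theta(h,\lambda)$ be the same quantity for the decoupled model of the cell. Both are bounded by $C$. The upper bound follows from $\mathbb E[\log(\bar L/L_\theta)\mid\theta]\le0$. The lower bound follows by applying Jensen's inequality to the average defining $\bar L$.

Let $\ell$ record the cell and the grid values of $f^0_\theta$, rounded to precision $\zeta$. Let $\ell'$ record in addition the rounded grid values of $f_\theta$. The logarithm of the number of values of $\ell'$ is at most $\zeta^{-C}$, which is at most $\sqrt n$ for small $\nu$.

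By Bayes' rule, conditioning on a label without changing the channel gives
$$
\frac{\bar L_{\ell'}}{\bar L}=\frac{\Pr(\ell'\mid y,\text{observation})}{\Pr(\ell'\mid y)},\qquad
\mathbb E\Big|\log\frac{\bar L_{\ell'}}{\bar L}\Big|\le2H(\ell'). \tag{15}
$$
Let $\omega_{\ell'}$ be the fluctuation of the class $\ell'$. Lemma 3(b), applied within the class, reduces its supremum to the grid. At a grid point, $f_\theta$ varies by at most $\zeta$ over the class. Summing (15) and Lemma 3(c) over the grid gives
$$
\mathbb E\,\omega_{\ell'}\le C\zeta+\zeta^{-C}\big(n^{-1/2}+H(\ell')/n\big)\le C'\zeta
$$
for small $\nu$. Thus $\omega_{\ell'}\le\eta^6$ except with probability $C\eta$, and Lemma 5 applies to those classes. The chain rule gives $0\le\mathbb E\mathcal I_{\ell'}-\mathcal I\le H(\ell')/n$. Averaging over all cells,
$$
\sup_\lambda\big|\mathcal I(\lambda)-\mathbb E\Phi^*_{\ell'}(\lambda)\big|\le C\sqrt\eta. \tag{16}
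$$

We now replace $\ell'$ by $\ell$. Apply (15) in the decoupled model, and use Lemma 2 to change $\rho$ to $\rho_\ell$. For any label, on classes with $|U|\le C_0\sqrt n$ and $\|\rho_\ell-\rho\|\le1/12$, this gives
$$
\Big|\psi_\ell(h,\lambda)-\mathbb E\big[\tfrac1n\log\bar L(h,\lambda)\,\big|\,\ell\big]\Big|\le C\|\rho_\ell-\rho\|+e_\ell(h,\lambda),
\qquad \mathbb Ee_\ell\le\frac{2H(\ell)}n. \tag{17}
$$
Use (17) for both $\ell$ and $\ell'$. At grid points the two conditional expectations differ by at most $\zeta$, because $\ell$ records $f^0_\theta$. The functions $\psi_\ell$ and $\psi_{\ell'}$ are uniformly Lipschitz, so $\mathbb E\sup|\psi_\ell-\psi_{\ell'}|\le C\zeta$. By Lemma 1(b), (16) also holds for $\ell$. Taking $\lambda=0$ proves (8).

### F. The Estimation Error

Let $h$ be dominant at $\lambda$ for the class $\ell$. Since $T$ is monotone in $\lambda$, Lemma 1(a) applies to $h$ at every other $\lambda'$. Convexity of $\psi_\ell$ in $\lambda$ then gives
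$$
\Phi_\ell^*(\lambda')\ge\Phi_\ell(h,\lambda')\ge\Phi_\ell^*(\lambda)+(\lambda'-\lambda)\,\partial_\lambda\psi_\ell(h,\lambda).
$$
Thus $\mathbb E\Phi^*_\ell$ is convex, and it has the subgradient
$$
\tfrac12\Big[\tfrac1n\mathbb E|v|^2-\mathbb E\,m_\ell(h_\ell(\lambda),\lambda)\Big].
$$
Suppose that two convex $C$-Lipschitz functions on $[0,1]$ differ by at most $\varepsilon$. Comparing difference quotients at scale $\sqrt\varepsilon$ shows that their derivatives differ by at most $C'\sqrt\varepsilon$ in $L^1$. Apply this to $\mathcal I$ and $\mathbb E\Phi_\ell^*$, and use (11). The resulting error is $C\eta^{1/4}=Cn^{-\nu}$, which proves (9). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

In the decoupled model, each of the events $\log\bar L\le-s$ and $\log\bar L\ge\log L_\theta+s$ has probability at most $e^{-s}$. Also $\mathbb E(\log L_\theta)^2\le Cn^2$. Hence $n^{-1}\log\bar L$ is bounded in $L^2$, and self-averaging holds in $L^1$.

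Take the label of Theorem 1 and apply (17) with the full law $\pi$ in place of a cell. We have $H(\ell)/n\to0$, and $\rho_\ell-\rho\to0$ in probability. Therefore $\psi_\ell-\psi\to0$ in probability at each $(h,\lambda)$.

Outside the exceptional class these functions are uniformly Lipschitz. The convergence is thus uniform on $\mathcal D_0^+\times[0,1]$, where $\mathcal D_0^+$ is defined using $\rho_\infty$. Lemma 1(b) gives $\sup_\lambda|\mathbb E\Phi^*_\ell-\Phi^*|\to0$, and so $\mathcal I-\Phi^*\to0$ uniformly. Equation (11) and the argument of Appendix B-F complete the proof. ∎

### B. Proof of Corollary 1

Here constants may also depend on $h$ and on the bounds in the corollary. We first show that $n^{-1}\log\bar L^\circ-\psi^\circ\to0$ in probability under $\pi^\circ$. In case 1 this is the law of large numbers.

In case 2, let $O$ be the standardized Gaussian observation and write
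$$
\log\bar L^\circ=\log p^\circ(y,O)-\log p^\circ(y)-\log\phi(O).
$$
Resampling one independent input changes boundedly many coordinates of $(y,O)$. Each term then changes by the difference of two identically distributed variables, namely the logarithm of the conditional density of those coordinates given the others.

This conditional density is bounded above, since each coordinate is discrete or carries Gaussian noise. It is smaller than $e^{-s}$ times a fixed product of Gaussian and uniform densities with probability at most $e^{-s}$. The fourth-moment bounds therefore give its logarithm a bounded second moment. The Efron–Stein inequality yields $\operatorname{Var}(\log\bar L^\circ)\le Cn$.

Next compare $\pi$ with $\pi^\circ$. In both cases $\mathbb E|X^{\mathsf T}X/n-\rho|^2\le C/n$. The operators $I+\mathcal C$ and $u\mapsto u\Sigma$ therefore differ by $O(1)$ in mean-square Frobenius norm. This bounds both the divergence between the two laws of $Z$ given $X$ and the mean-square shift $\mathbb E|U-Z\Sigma^{-1}|^2$ in (5). The two laws of $(y,O)$ thus have divergence $O(1)$.

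Consequently, events of vanishing probability under $\pi^\circ$ have vanishing probability under $\pi$, and $\mathbb E|\log\bar L-\log\bar L^\circ|=O(1)$. So $n^{-1}\log\bar L-\psi^\circ\to0$ in probability under $\pi$. By the $L^2$ bound above, $\psi-\psi^\circ\to0$ and the model is self-averaging. The convergence is uniform by the Lipschitz bounds. Theorem 2, Lemma 1(b) and Appendix B-F now give the result. ∎
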